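# Exact Universality of Equivariant Quantum Graph Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mernyei, Meichanetzidis and Ceylan proved that *equivariantly diagonalizable unitary quantum graph circuits* (EDU-QGCs) represent every function on graphs with at most $n$ nodes, up to an error probability $\epsilon>0$. Their number of qubits per node grows with both $n$ and $1/\epsilon$. We remove the error and determine how many qubits are needed. For large $n$, exactly $\lfloor n/2\rfloor$ qubits per node are necessary and sufficient to represent all real functions with zero error. On connected graphs, **four qubits per node represent every Boolean function with zero error, for every $n$**. More generally, from four qubits on, a function on connected graphs can be represented exactly if and only if the measurement has enough outcomes to name its values. Connectivity cannot be dropped, and a single qubit per node suffices on almost all graphs.

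## 1. Introduction

A natural quantum model for learning on graphs places a small register at each node and applies the same gate along each edge. Such circuits respect the symmetries of the input by construction. They are hard to simulate at scale, so our knowledge of what they can compute rests mostly on theory.

The basic result is due to Mernyei, Meichanetzidis and Ceylan (2022, Theorem 3): for every real function $f$ on graphs with at most $n$ nodes and every $\epsilon>0$, some EDU-QGC outputs $f$ with error probability at most $\epsilon$. Their circuit simulates a classical message-passing network with random node identifiers. It can fail when two identifiers collide, and its registers are large. Each node holds $2\log n+\log(1/\epsilon)$ random qubits, the history of $n$ rounds of messages, and an indicator for each isomorphism class of components. Their experiments, by contrast, use one qubit per node.

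This paper asks whether the error and the large registers are necessary. Our contributions are the following:

- We show that whenever EDU-QGCs can tell connected graphs apart at all, one circuit can steer each of them to a prescribed outcome with certainty (Section 4.1).
- We show that four qubits per node tell any two non-isomorphic graphs apart, although they are too few to store identifiers (Section 4.2).
- We characterize the functions on connected graphs that can be represented with any given number $q\ge4$ of qubits per node. They include all Boolean functions. For real functions on all graphs, we obtain zero error with the optimal number $\lfloor n/2\rfloor$ of qubits per node (Section 4.3).
- We prove exact universality for Boolean functions with one qubit per node on almost all graphs (Section 4.4).

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 states the results and explains their proofs, and Section 5 discusses limitations. Full proofs are in the appendix.

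## 2. Related Work

The theorem of Mernyei et al. (2022) adapts the universality of message-passing networks with random node initialization (Abboud et al., 2021). We know of no later strengthening, and the survey of Sharifi and Shirazi (2026) reports it in its original form. The classical route does not lead to constant registers: with a fixed palette of random colors, message passing needs exponentially many trials to distinguish certain connected graphs (Nerem et al., 2026).

Other work studies the distinguishing power of quantum graph models. Raj et al. (2026) climb the Weisfeiler–Leman hierarchy by increasing a particle number. Djellabi and Henry (2026) separate connected graphs by Ising dynamics, starting from random states that depend on the automorphism group of the input. Whether the one-qubit-per-node circuits of the quantum approximate optimization algorithm (QAOA) distinguish all connected graphs is a conjecture (Szegedy, 2019; Beasley and Montanaro, 2026). Tani et al. (2012) break symmetry with zero error in anonymous quantum networks, but their nodes can address individual edges and have memory that grows with the network.

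Our first tool is quantum control. Albertini and D'Alessandro (2018) treat global controls on complete graphs. On general graphs, hidden symmetries can obstruct full controllability (Gargiulo et al., 2026), so we work on the subspace generated by the initial state. We use two known ideas: an operator of rank one forces an irreducible Lie algebra to be large (Guillemin et al., 1967), and inequivalent systems can be controlled simultaneously (e.g., Belhadj et al., 2015). Isolating nodes by their degrees, as we do in Section 4.4, is a known device for QAOA Lie algebras (Mao et al., 2025; Tsvelikhovskiy et al., 2026).

Our second tool is a way to verify a graph with a constant number of bits per node. The closest earlier question is that of Egrot and Hirsch (2020), who asked whether boundedly many reusable colors distinguish all graphs in a two-player game. Our traversal is inspired by the individualization scheme of Goldberg (1983). It uses pebbles as in counting logic (Cai et al., 1992), one-inclusion graphs (Haussler et al., 1994), and an argument of Bondy (1972).

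## 3. Equivariant Quantum Graph Circuits

### 3.1 Model Setup

Graphs are finite, nonempty, simple and undirected. We write $\mathbb G^n$ for the set of graphs with at most $n$ nodes, up to isomorphism, and $\mathcal N(v)$ for the set of neighbors of $v$. Node features are treated in Remark 1.

Each node carries a copy of $\mathbb C^s$, initially in the state $|0\rangle$. With $q$ qubits per node, $s=2^q$. We call $0,\dots,s-1$ *colors*, so that computational basis states are colorings of the nodes.

**Definition 1** (Mernyei et al., 2022). An *EDU-QGC* is a finite sequence of layers, chosen independently of the input graph. A *node layer* applies one unitary to every node. An *edge layer* applies one unitary $(V^\dagger\otimes V^\dagger)D(V\otimes V)$ to every edge, where $V$ is unitary and $D$ is a diagonal unitary that commutes with the swap.

The circuit is run once and all nodes are measured. A permutation-invariant aggregator then produces the output. It is an arbitrary function of the *histogram*, by which we mean the multiset of observed colors. An $m$-node graph has $\binom{m+s-1}{m}$ possible histograms.

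The circuit *represents $f$ with error $\epsilon$* if, for some aggregator, the output is $f(G)$ with probability at least $1-\epsilon$ on every $G$ in the domain of $f$. When $\epsilon=0$, it represents $f$ *exactly*.

### 3.2 Generators

For colors $a,b$, let
$$E_{ab}=\sum_v|a\rangle\langle b|_v .$$
For an unordered pair of colors $a,b$, not both $0$, let $K_{ab}$ be the diagonal operator that counts the edges with end colors $a$ and $b$. We call these operators the *generators*. If $X$ is a Hermitian combination of the $E_{ab}$, then $e^{itX}$ is a node layer. Likewise, $e^{itK_{ab}}$ is an edge layer.

A *polynomial* $A$ is a noncommutative polynomial in the generators. It defines an operator $A_G$ on each graph $G$. We write $e_0=|0\cdots0\rangle$.

**Definition 2.** Graphs $G$ and $H$ are *$s$-separated* if $\langle e_0|A_G|e_0\rangle\ne\langle e_0|A_H|e_0\rangle$ for some polynomial $A$.

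On two fixed graphs, every layer is a polynomial up to global phases, and so is the projector onto any histogram. Graphs that are not $s$-separated therefore have the same output distribution under every EDU-QGC of node dimension $s$.

## 4. Expressivity Results

We first reduce exact representation to separation, then prove separation, and finally combine the two.

### 4.1 Steering Connected Graphs

Separation only says that some expectation value differs, perhaps by very little. For connected graphs, this already gives complete control of the outcome.

**Theorem 1.** *Let $s\ge2$, and let $\mathcal F$ be a finite set of connected, pairwise $s$-separated graphs. For each $G\in\mathcal F$, choose a histogram $h_G$ of size $|V(G)|$. Then one EDU-QGC of node dimension $s$ produces $h_G$ with probability $1$ on every $G\in\mathcal F$.*

The proof uses nested commutators to spread an excitation over the whole graph, which yields the rank-one operator $|1\cdots1\rangle\langle0\cdots0|$. From it we obtain every special unitary on the subspace generated by $e_0$. Separation makes these unitaries independent for different graphs. See Appendix A.

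### 4.2 Separating Graphs

**Theorem 2.** *For $s\ge16$, any two non-isomorphic graphs are $s$-separated.*

We view a polynomial as a nondeterministic program that recolors one node at a time. The program for $G$ traverses its input with a stack of nodes and checks that all adjacencies are as in $G$.

The difficulty is to remember the order of the stack with a constant number of colors. We give each stack node an integer label, stored as a sum of weights $-1,0,1$ on its neighbors. A node that splits $d$ classes of the other nodes can be given $d$ different labels, and we show that at most $d-1$ of them are unsuitable. A suitable label lets the program find the node again from its successor on the stack. See Appendix B.

### 4.3 Exact Universality

On connected graphs, the number of histograms is the only limit on expressive power.

**Theorem 3.** *Let $s\ge16$, and let $f$ be a real function on the connected graphs in $\mathbb G^n$. The following are equivalent:*

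1. *An EDU-QGC of node dimension $s$ represents $f$ exactly.*
2. *An EDU-QGC of node dimension $s$ represents $f$ with some error $\epsilon<1$.*
3. *For each $m\le n$, the function $f$ takes at most $\binom{m+s-1}{m}$ values on $m$-node graphs.*

*Proof.* Clearly (1) implies (2). Under (2), each value taken on $m$-node graphs is the output for some histogram of size $m$, which gives (3). Under (3), assign distinct histograms of size $m$ to these values. Theorems 1 and 2 give a circuit that always produces the histogram assigned to $f(G)$. ∎

**Corollary 3.1.** *For every $n$, every Boolean function on the connected graphs in $\mathbb G^n$ is represented exactly by an EDU-QGC with four qubits per node.*

Four qubits also suffice for the chromatic number, the size of a maximum cut and the number of triangles of a connected graph.

We now turn to the full setting of the original theorem, with arbitrary real functions and no connectivity assumption.

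**Theorem 4.** *For every $n$, every real function on $\mathbb G^n$ is represented exactly by an EDU-QGC. For all sufficiently large $n$, this is possible with $\lfloor n/2\rfloor$ qubits per node, while with fewer qubits no injective function on $\mathbb G^n$ can be represented with any error $\epsilon<1$.*

Components evolve independently and their histograms add. We steer each component to a codeword, chosen so that sums of codewords can be decoded (Appendix C.1). The same independence shows that Corollary 3.1 needs connectivity (Appendix C.2).

**Theorem 5.** *Some Boolean function on $\mathbb G^n$ requires at least $n/8-O(\log n)$ qubits per node in any EDU-QGC that represents it with error $\epsilon<1/2$.*

Boolean functions thus need $\Theta(n)$ qubits per node on all graphs, and at most four on connected graphs.

**Remark 1** (Node features). Suppose that nodes have features from a finite set $\mathcal X$. Then Corollary 3.1 holds with $4+\lceil\log_2|\mathcal X|\rceil$ qubits per node, and the first sentence of Theorem 4 remains true (Appendix C.4).

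### 4.4 One Qubit per Node

Call a node an *anchor* if no other node has its degree. Call a graph *anchored* if it is connected and no two non-anchors are adjacent to the same set of anchors. A uniformly random graph on $m$ labeled nodes is anchored with probability tending to $1$ (Babai et al., 1980).

**Theorem 6.** *Every Boolean function on the anchored graphs in $\mathbb G^n$ is represented exactly by an EDU-QGC with one qubit per node.*

By Theorem 1, it suffices to show that anchored graphs are pairwise $2$-separated. See Appendix C.3.

## 5. Conclusions, Discussions, and Outlook

EDU-QGCs are universal without any error. On connected graphs, once there are four qubits per node, further qubits are needed only to write down the answer.

These results concern expressive power, not efficiency. The circuits depend on $n$ and $f$ and use exact real angles. Our proof gives no useful bound on their depth and no way to train them.

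We do not know whether the constant four in Corollary 3.1 can be lowered. Theorem 1 reduces this to a question of separation. In particular, if QAOA energies distinguish all connected graphs, as conjectured, then one qubit per node suffices.

## A. Proof of Theorem 1: Steering Connected Graphs

We use three standard facts from Lie theory.

- **(F1)** A complex matrix Lie algebra closed under adjoints is the direct sum of its center and of simple ideals.
- **(F2)** Every automorphism of $\mathfrak{sl}_d(\mathbb C)$ has the form $X\mapsto TXT^{-1}$ or $X\mapsto-TX^{\top}T^{-1}$.
- **(F3)** If $X_1,\dots,X_k$ generate a real matrix Lie algebra, then every element of the corresponding connected Lie group is a finite product of matrices $e^{tX_j}$ with $t\in\mathbb R$ (Jurdjevic and Sussmann, 1972).

For $G\in\mathcal F$, let $W_G=\{A_Ge_0: A\text{ a polynomial}\}$. If a histogram $h$ contains the color $a$ exactly $h(a)$ times, then
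$$\prod_{a\ne0}E_{a0}^{\,h(a)}\,e_0\in W_G \tag{1}$$
is nonzero and is supported on colorings with histogram $h$. In particular, $W_G$ contains $e_1=|1\cdots1\rangle$.

Let $\mathfrak g$ be the complex Lie algebra generated by the generators acting on $\bigoplus_{G\in\mathcal F}W_G$, and let $\mathfrak g_G$ be its restriction to $W_G$. Both are closed under adjoints.

Let $K$ be the sum of all $K_{ab}$ other than $K_{11}$. It counts the edges colored neither $00$ nor $11$. Let $M_G$ be the orthogonal complement of $e_0,e_1$ in $W_G$. The operator $K$ annihilates $e_0$ and $e_1$. If $G$ has at least two nodes, then connectivity makes $K$ positive definite on $M_G$, and $M_G\neq0$ because it contains $E_{10}e_0$.

**Lemma A.1.** $\mathfrak g_G\supseteq\mathfrak{sl}(W_G)$.

*Proof.* Let $G$ have $m$ nodes. If $m=1$, the $E_{ab}$ span all matrices, so assume $m\ge2$. Put $P_v=|1\rangle\langle1|_v$, $R_v=|1\rangle\langle0|_v$ and $R_X=\prod_{v\in X}R_v$. Then
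$$B=[K_{11},E_{10}]=\sum_v\sum_{u\in\mathcal N(v)}P_uR_v .$$
Since $R_v^2=0$ and $[P_u,R_u]=R_u$, we have
$$[B,R_X]=\sum_{v\notin X}|\mathcal N(v)\cap X|\;R_{X\cup\{v\}} .$$
Apply $\operatorname{ad}B$ to $E_{10}=\sum_vR_v$ a total of $m-1$ times. As $G$ is connected, the result is a positive multiple of $R_{V(G)}=|e_1\rangle\langle e_0|$. So $\mathfrak g_G$ contains this operator, its adjoint, and $J=|e_0\rangle\langle e_0|-|e_1\rangle\langle e_1|$.

Let $\Pi$ project onto $M_G$, and let $A\in\mathfrak g_G$. The component of $A$ in the $(-1)$-eigenspace of $\operatorname{ad}J$ lies in $\mathfrak g_G$ and equals
$$\Pi A|e_0\rangle\langle e_0|+|e_1\rangle\langle e_1|A\Pi .$$
The first summand lies in the sum of the positive eigenspaces of $\operatorname{ad}K$, and the second in the sum of the negative ones. Hence each summand lies in $\mathfrak g_G$.

Define
$$U=\{\xi\in W_G:\ \xi\perp e_0,\ |\xi\rangle\langle e_0|\in\mathfrak g_G\}.$$
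We have shown that $U$ contains $e_1$ and every $\Pi Ae_0$. Thus $\mathfrak g_Ge_0\subseteq\mathbb Ce_0+U$. For $\xi\in U$ and $A\in\mathfrak g_G$, it follows that
$$A\xi=\big[A,|\xi\rangle\langle e_0|\big]e_0+\langle e_0|A|e_0\rangle\,\xi\in\mathbb Ce_0+U .$$
So $\mathbb Ce_0+U$ is invariant under all generators, and therefore equals $W_G$. The operators $|\xi\rangle\langle e_0|$ with $\xi\perp e_0$, together with their adjoints, generate $\mathfrak{sl}(W_G)$. ∎

**Lemma A.2.** $\mathfrak g\supseteq\bigoplus_{G\in\mathcal F}\mathfrak{sl}(W_G)$.

*Proof.* Decompose $\mathfrak g$ by (F1). By Lemma A.1, the center acts on $W_G$ by scalars. Exactly one simple ideal acts nontrivially there, and it maps isomorphically onto $\mathfrak{sl}(W_G)$. It suffices to show that different graphs have different ideals.

Suppose that $G\ne H$ share an ideal. By (F2), there are an invertible map $T$ and a linear functional $c$ such that one of the following holds for all $A\in\mathfrak g$:
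$$\text{(i) } A_H=TA_GT^{-1}+c(A)I,\qquad\text{(ii) } A_H=-TA_G^{\top}T^{-1}+c(A)I .$$
On an $m$-node graph, $Z=E_{00}-E_{11}$ has extreme eigenvalues $m$ and $-m$. Both are simple, with eigenvectors $e_0$ and $e_1$. Comparing them in either case shows that $c(Z)=0$ and that $G$ and $H$ have the same number $m$ of nodes. Since $G\ne H$, we have $m\ge2$.

In case (ii), $T^{-1}e_0$ is an eigenvector of $Z_G^\top$ with eigenvalue $-m$. It is therefore a multiple of the functional $\langle e_1|$, which $K_G^\top$ annihilates. Since $K_He_0=0$, we get $c(K)=0$. Then $K_H$ is similar to $-K_G^\top$ and has no positive eigenvalue. This contradicts its positivity on $M_H$.

In case (i), $T$ conjugates the top spectral projector $|e_0\rangle\langle e_0|$ of $Z_G$ to that of $Z_H$. Hence $\langle e_0|TXT^{-1}|e_0\rangle=\langle e_0|X|e_0\rangle$ for every operator $X$ on $W_G$. Each generator has the same expectation in $e_0$ on both graphs, namely $m$ for $E_{00}$ and $0$ otherwise. So $c$ vanishes on the generators, and $A_H=TA_GT^{-1}$ for every polynomial $A$. Then $G$ and $H$ are not $s$-separated, a contradiction. ∎

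*Proof of Theorem 1.* Let $\mathfrak k$ be the real Lie algebra generated by the operators $iX$, where $X$ is some $K_{ab}$ or a Hermitian combination of the $E_{ab}$. Then $\mathfrak g=\mathfrak k\oplus i\mathfrak k$, so $\mathfrak k$ is the skew-Hermitian part of $\mathfrak g$. By Lemma A.2, it contains $\bigoplus_G\mathfrak{su}(W_G)$. By (F3), every element of $\prod_G SU(W_G)$ is realized by a finite product of node and edge layers.

Since $\dim W_G\ge2$, the group $SU(W_G)$ is transitive on unit vectors. For each $G$, choose an element that sends $e_0$ to the normalization of (1) with $h=h_G$. ∎

## B. Proof of Theorem 2: Separating Graphs

The generator $E_{00}$ separates graphs with different numbers of nodes. So fix graphs $G,H$ with the same number of nodes. We first turn polynomials into programs, then implement a stack, and finally use the stack to verify $G$.

### B.1 Polynomials as Programs

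We use ten colors as *marks*:
$$\{\text{fresh},\text{done}\}\times\{-1,0,1\}\quad\cup\quad\{\text{active},\text{parked}\}\times\{0,1\}.$$
The color $0$ is $(\text{fresh},0)$. The number on a fresh or done node is its *weight* $w(v)$, and all other nodes have weight $0$. The number on an active or parked node is its *offset* $o(v)$. Switching between active and parked always keeps the offset. The *label* of an active or parked node is
$$\lambda(v)=o(v)+\sum_{u\in\mathcal N(v)}w(u).$$
Six more colors are named after *pebbles* $\mathsf p,\mathsf t,\mathsf u,\mathsf x,\mathsf y,\mathsf z$, in this order. This makes sixteen colors.

A *configuration* on $G$ or $H$ gives each node a mark and places some of the pebbles on nodes. Several pebbles may share a node. The *tag* of a configuration records which pebbles are placed, which of them coincide, and the marks beneath them.

We encode a configuration as a coloring. A pebbled node gets the color of its first pebble, and every other node gets its mark. For a fixed tag, this is a bijection onto the colorings in which certain pebble colors occur exactly once and all remaining nodes have marks as colors.

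Consider a pair of linear operators, one on the span of the configurations of $G$ and one on that of $H$. Call it a *program* if, for any two tags, the blocks between these tags are $A_G$ and $A_H$ for a single polynomial $A$. Here blocks are read through the encoding and extended by zero. Programs are closed under linear combinations, products and adjoints. The following are programs.

1. **Reading.** By interpolation, any function of the tag and of the diagonal operators $E_{aa},K_{ab}$ is a diagonal program. This includes the projector onto a tag. Such programs can read the marks and labels of pebbled nodes, and whether two pebbled nodes are equal or adjacent. To *test* a condition is to multiply by its indicator.
2. **Changing the mark under a pebble.** This changes the tag and leaves the coloring unchanged.
3. **Dropping a pebble.** The operator $D_{\mathsf x}$ sums over all placements of the unplaced pebble $\mathsf x$. Up to tag projectors, its block is $E_{\mathsf xb}$ if $\mathsf x$ lands on an unpebbled node with mark $b$. If it lands on a node whose first pebble is $\mathsf y$, the block is $E_{\mathsf{xy}}$ or the identity, according to the order of the two pebbles. The same applies to every pebble.
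4. **Lifting a pebble.** This is $D_{\mathsf x}^\dagger$.

To drop a pebble on a node with a given property, we drop it and test the property. To move a pebble, we lift it and drop it again.

If $F$ is a diagonal program, then $D_{\mathsf x}^\dagger FD_{\mathsf x}$ is diagonal and sums $F$ over the positions of $\mathsf x$. We call this *counting with* $\mathsf x$. Any function of finitely many diagonal programs is again a program, by interpolation.

### B.2 Finding a Node from Its Successor

Let $S$ be a set of nodes with integer labels. The *trace* on $S$ of a node $v\notin S$ is $\mathcal N(v)\cap S$. Let $Q(S)$ be the graph whose vertices are the traces that occur. Two traces are joined if they differ in exactly one element, which we call the *direction* of the edge. Let $Q_\ell(S)$ keep only the edges whose direction has label $\ell$. The labels are *acyclic on $S$* if every $Q_\ell(S)$ is a forest.

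A *hint* is a pair of integers $(\ell,r)$ with $r\ge1$. It *leads from $v\notin S$ to $z\in S$* if $Q_\ell(S)$ has a non-backtracking walk with $r$ edges that ends at the trace of $v$, and the last edge of every such walk has direction $z$. This depends only on the graph, the set $S$ and the labels on $S$.

**Lemma B.1.** *Let the labels be acyclic on $S$, let $z\notin S$, and put $S'=S\cup\{z\}$. Call $\tau\subseteq S$ split if both $\tau$ and $\tau\cup\{z\}$ are vertices of $Q(S')$. Suppose that there are $d\ge1$ split sets.*

*(a) All but at most $d-1$ values of $\lambda(z)$ make the labels acyclic on $S'$.*

*(b) Fix such a value and a split set $\tau$. For some $\tau^*\in\{\tau,\tau\cup\{z\}\}$, one hint leads from every node with trace $\tau^*$ on $S'$ to $z$.*

*Proof.* (a) Call $y\in S$ *blocking* if two split sets differ exactly in $y$. Choose one such pair for each blocking node. These pairs form a forest on the $d$ split sets, because a cycle in a hypercube uses each direction an even number of times. So there are at most $d-1$ blocking nodes. Let $\lambda(z)$ differ from all their labels.

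Deleting $z$ from a trace maps vertices of $Q(S')$ to vertices of $Q(S)$. For $\ell\ne\lambda(z)$, this embeds each component of $Q_\ell(S')$ in the forest $Q_\ell(S)$.

For $\ell=\lambda(z)$, contract the edges of direction $z$, which form a matching. Parallel edges could arise only from a blocking node with label $\ell$, so there are none. The contracted graph is thus a subgraph of $Q_\ell(S)$. Contracting a matching preserves the cycle rank, so $Q_\ell(S')$ is a forest.

(b) Let $\ell=\lambda(z)$, and delete the edge between $\tau$ and $\tau\cup\{z\}$ from $Q_\ell(S')$. Let $r_0\le r_1$ be the lengths of the longest remaining paths that start at its two ends, and let $\tau^*$ be the end with length $r_0$. In $Q_\ell(S')$, some path with $r_1+1$ edges ends at $\tau^*$, and every such path ends with the deleted edge. Non-backtracking walks in a forest are paths, so the hint $(\ell,r_1+1)$ works. ∎

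**Lemma B.2.** *For every hint $\eta$ there is a program $\mathrm{Follow}_\eta$ with the following effect. Suppose that $\mathsf p$ is on a non-active node and $\mathsf x,\mathsf y,\mathsf z$ are unplaced. If, relative to the set of active nodes, $\eta$ leads from the node under $\mathsf p$ to a node $z$, then the program places $\mathsf z$ on $z$ and changes nothing else. Otherwise it returns the zero vector.*

*Proof.* Let $\eta=(\ell,r)$, and take all traces on the active set. Define a program $\Delta$ as follows. Test that the configuration has the stated form, and drop $\mathsf x$ on a non-active node. Then repeat these steps $r$ times:

1. Drop $\mathsf y$ on a non-active node.
2. Except in the first round, test that $\mathsf x$ and $\mathsf y$ have the same adjacency to $\mathsf z$, and lift $\mathsf z$.
3. Counting with $\mathsf z$, test that the traces of $\mathsf x$ and $\mathsf y$ differ in exactly one node.
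4. Drop $\mathsf z$ on that node and test that its label is $\ell$.
5. Move $\mathsf x$ to $\mathsf y$ and lift $\mathsf y$.

Finally, counting with $\mathsf y$, test that $\mathsf x$ and $\mathsf p$ have the same trace, and lift $\mathsf x$.

Step 2 forces consecutive directions to differ, which is the non-backtracking condition. Hence, on a configuration $c$,
$$\Delta|c\rangle=\sum_z\alpha_z\,|c\text{ with }\mathsf z\text{ on }z\rangle,$$
where $\alpha_z\ge0$, and $\alpha_z>0$ exactly when some walk of the required kind has last direction $z$.

The programs $D_{\mathsf z}^\dagger\Delta$ and $\Delta^\dagger\Delta$ are diagonal, with entries $\sum\alpha_z$ and $\sum\alpha_z^2$. Exactly one $\alpha_z$ is nonzero if and only if $(\sum\alpha_z)^2=\sum\alpha_z^2>0$. Precede $\Delta$ by the diagonal program that equals $1/\sum\alpha_z$ in this case and $0$ otherwise. ∎

### B.3 Implementing a Stack

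Write $S_j=\{v_1,\dots,v_j\}$. A configuration *holds the stack* $(v_1,\dots,v_k)$ *with hints* $\eta_1,\dots,\eta_{k-1}$ if:

- $S_{k-1}$ is the set of active nodes, and $v_k$ is the only parked node;
- $\mathsf p$ is on $v_k$, and no other pebble is placed;
- for each $j<k$, the hint $\eta_j$ leads from $v_{j+1}$ to $v_j$, relative to $S_j$ and the current labels.

The configuration and the hints determine the order of the stack. The empty stack has no pebbles and no active or parked nodes.

The *pattern* of a fresh node is its vector in $\{0,1\}^k$ of adjacencies to $v_1,\dots,v_k$. The *census* is the multiset of patterns of all fresh nodes.

We use four instructions. Each is a program that may depend on $k$ and on the hints.

**Adjust.** One form sets the offset of $v_k$ to a given value. The other drops $\mathsf x,\mathsf y$ on distinct fresh or done nodes and, counting with $\mathsf z$, tests that their traces on $S_{k-1}$ agree. It then adds $1$ to the weight under $\mathsf x$ and subtracts $1$ from the weight under $\mathsf y$, returning zero if either leaves the allowed range, and lifts both pebbles. Neither form changes a label on $S_{k-1}$, so the hints remain valid.

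**Push$(\eta)$.** Drop $\mathsf t$ on $\mathsf p$ and make this node active. Move $\mathsf p$ to a fresh node of weight $0$ and mark it $(\text{parked},0)$. Apply $\mathrm{Follow}_\eta$, test that $\mathsf z$ and $\mathsf t$ coincide, and lift both. No weight changes, so the result holds a stack of length $k+1$ with the new hint $\eta_k=\eta$. If $k=0$, just drop $\mathsf p$ on a fresh node of weight $0$ and mark it $(\text{parked},0)$.

**Pop.** Apply $\mathrm{Follow}_{\eta_{k-1}}$ and mark the node under $\mathsf p$ as $(\text{done},0)$. Move $\mathsf p$ to $\mathsf z$, park that node, and lift $\mathsf z$. If $k=1$, just mark the node $(\text{done},0)$ and lift $\mathsf p$. The result holds $(v_1,\dots,v_{k-1})$.

**Check$(\mu)$.** For $k\ge1$, this keeps the configuration if its census is $\mu$, and returns zero otherwise. To construct it, define a program $C_\pi$ for each $\pi\in\{0,1\}^k$:

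1. Drop $\mathsf t$ on $\mathsf p$, and drop $\mathsf u$ on a fresh node. Test that the adjacency of $\mathsf u$ and $\mathsf p$ is $\pi_k$.
2. For $j=k-1,\dots,1$, apply $\mathrm{Follow}_{\eta_j}$, move $\mathsf p$ to $\mathsf z$, park that node, and lift $\mathsf z$. Then test that the adjacency of $\mathsf u$ and $\mathsf p$ is $\pi_j$.
3. Move $\mathsf p$ to $\mathsf t$, and lift $\mathsf t$ and $\mathsf u$.
4. Repeat $k-1$ times: drop $\mathsf x$ on a parked node not under $\mathsf p$, make it active, and lift $\mathsf x$.

When $\mathrm{Follow}_{\eta_j}$ is called, the active set is $S_j$, the labels are unchanged, and $\mathsf p$ is on $v_{j+1}$. So it finds $v_j$. Thus $C_\pi$ multiplies the configuration by $(k-1)!$ times the number of fresh nodes with pattern $\pi$. An interpolating polynomial in the $C_\pi$ gives Check$(\mu)$.

Every instruction sends a configuration that holds a stack to a nonnegative combination of such configurations. The new length and the new hints are the same in all terms.

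### B.4 Traversing the Graph

A *run* of a sequence of instructions is a sequence of configurations starting from $e_0$, each of which has a positive coefficient in the image of the previous one.

**Lemma B.3.** *Some sequence of instructions has a run on $G$ such that:*

1. *every node is pushed once, and the final stack is empty;*
2. *every Push is followed by a Check;*
3. *just before each Pop, no two patterns in the census differ only in their last coordinate.*

*Proof.* We describe the run by a recursive procedure Visit, and record the instructions it uses. Visit is called on a stack $(v_1,\dots,v_k)$ with $k\ge1$, under two conditions:

- **(I1)** the labels are acyclic on $S_{k-1}$;
- **(I2)** no two nodes of nonzero weight have the same trace on $S_{k-1}$.

It ends by popping $v_k$, with all weights and the offsets on $S_{k-1}$ as it found them.

If there is no $\tau\subseteq S_{k-1}$ such that both $\tau$ and $\tau\cup\{v_k\}$ are traces on $S_k$ of fresh nodes, then pop and return. Otherwise fix such a $\tau$. We apply Lemma B.1 with $S=S_{k-1}$ and $z=v_k$. Let $d$ be the number of split sets, of which $\tau$ is one.

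The *class* of a split set $\sigma$ consists of the nodes outside $S_k$ with trace $\sigma$ on $S_{k-1}$. Adjacency to $v_k$ divides it into two nonempty *halves*. By (I2), each class contains at most one node of nonzero weight.

For each of the $d-1$ split sets $\sigma\ne\tau$, we have an optional move. If its class has a node of nonzero weight, move this weight to a node in the other half. If not, create weights $+1$ and $-1$ in opposite halves. Each move is one Adjust, and it changes $\lambda(v_k)$ by $\pm1$ independently of the other moves.

Let $\omega\in\{-1,0,1\}$ be the total weight in the class of $\tau$. Depending on the half in which it sits, it contributes $0$ or $\omega$ to $\lambda(v_k)$. In both cases we can choose $o(v_k)\in\{0,1\}$ so that this contribution plus the offset equals $\max(0,\omega)$. With this rule, the optional moves realize $d$ distinct values of $\lambda(v_k)$, and these values do not depend on where $\omega$ sits.

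By Lemma B.1(a), one of these values makes the labels acyclic on $S_k$. Perform the corresponding moves. For this value, Lemma B.1(b) gives a hint $\eta$ and a half of the class of $\tau$. Choose a fresh node $v_{k+1}$ in that half. Move the weight $\omega$ to the other half if necessary, and set the offset by the rule above.

Now $v_{k+1}$ has weight $0$, and no two nodes of nonzero weight have the same trace on $S_k$. Push $v_{k+1}$ with hint $\eta$, and check the resulting census. Conditions (I1) and (I2) hold for the longer stack, so we may call Visit. When it returns, undo our weight changes by Adjust. This is possible because all nodes involved are again fresh or done. Conditions (I1) and (I2) hold again, and we restart the procedure at $v_k$.

Each Push uses up a fresh node, so Visit terminates. To obtain the whole run, start from $e_0$. As long as a fresh node remains, push it on the empty stack, check the census, and call Visit. All weights are zero at these calls, so (I1) and (I2) hold. ∎

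**Lemma B.4.** *If the instructions of Lemma B.3 have a run on $H$, then $H\cong G$.*

*Proof.* Let $\phi(v)$ be the node pushed in $H$ at the step where $v$ is pushed in $G$. Only fresh nodes are pushed, and they never become fresh again. So $\phi$ is a bijection, and at all times it maps the fresh nodes of $G$ onto those of $H$.

The two runs always have the same census. This holds at the start and is checked after each Push. Adjust does not affect it, and Pop deletes the last coordinate on both sides.

We claim that, at all times, each fresh node $u$ has the same pattern as $\phi(u)$. We argue backwards from the end of the run, where no node is fresh. Only Push and Pop need attention.

Suppose that the claim holds just after $v$ is pushed. Deleting the last coordinate proves it just before the Push for every fresh $u\ne v$. Since the censuses agree, it then holds for $v$ too.

Suppose that the claim holds just after a Pop. Just before it, the patterns of $u$ and $\phi(u)$ agree except possibly in the last coordinate. Both belong to the common census, so they are equal by Lemma B.3(3). This proves the claim.

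Now take two nodes $v,u$ of $G$, with $v$ pushed first. Just after that Push, $u$ is fresh. The last coordinate of its pattern shows that $u,v$ are adjacent if and only if $\phi(u),\phi(v)$ are. ∎

*Proof of Theorem 2.* Let $H\not\cong G$. The product of the instructions of Lemma B.3 is a program, and its runs start and end with no pebbles placed. Let $A$ be the polynomial for the corresponding block. All coefficients along runs are nonnegative, so Lemma B.3 gives $A_Ge_0\ne0$. Lemma B.4 gives $A_He_0=0$. Hence the polynomial $A^\dagger A$ separates $G$ and $H$. ∎

## C. Proofs of the Remaining Expressivity Results

### C.1 Proof of Theorem 4: The Optimal Number of Qubits

An EDU-QGC acts on a graph as the tensor product of its actions on the components. Suppose that we assign histograms to the connected graphs so that summing over components is injective on $\mathbb G^n$. If $s\ge16$, then Theorems 1 and 2 give a circuit whose outcome identifies the input with certainty, and the aggregator can output any function of it. Giving each connected graph its own color proves the first statement.

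For the bound on the number of qubits, let $g_m$ be the number of $m$-node graphs up to isomorphism. We use the classical estimate
$$g_m=\big(1+O(m^22^{-m})\big)\,2^{\binom m2}/m! \tag{2}$$
(Harary and Palmer, 1973, Section 9.1). It gives a constant $C\ge1$ such that, for all $m$,
$$g_m\le C\,2^{\binom m2}/m!,\qquad g_m^{1/m}\le2^{(m-1)/2}\min(1,3C/m). \tag{3}$$
Put $\beta=2^{(n-1)/2}$ and $s=2^{\lfloor n/2\rfloor}\ge\beta$, and let $n$ be large. We assign histograms in three stages.

*Components with $m\le n/2$ nodes.* A graph in $\mathbb G^n$ has at most $r=\lfloor n/m\rfloor\ge2$ components with $m$ nodes. Take a field $F_m$ whose size is the least power of two exceeding $\max(m,g_m^{r/m})$, and a subset $X_m\subseteq F_m$ of size $m$. Reserve a separate set of colors $X_m\times F_m$ for each $m$.

We use a Reed–Solomon code. There are at least $g_m$ univariate polynomials over $F_m$ of degree less than $m/r$. Give each connected $m$-node graph a different one, $p$, and the histogram $\{(x,p(x)):x\in X_m\}$. Two such codewords share fewer than $m/r$ colors. Given a sum of at most $r$ codewords, every codeword therefore has a color that lies in no summand different from it. Its multiplicity in the sum is thus the least multiplicity of its colors, and the sum can be decoded.

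This stage uses at most $2\sum_m\big(m^2+m\,g_m^{r/m}\big)$ colors. We bound the terms $m\,g_m^{r/m}$ by (3), using $r(m-1)\le n-r$:

- For $m\le\sqrt n$, we have $r\ge\sqrt n-1$. These terms sum to $O(n\,2^{-\sqrt n/2}\beta)$.
- For $\sqrt n<m\le n/3$, we have $r\ge3$. Each term is $O(\beta/m^2)$, and they sum to $O(\beta/\sqrt n)$.
- For $n/3<m\le n/2$, we have $r=2$. Each term is $O(2^m/n)$, and they sum to $O(\beta/n)$.

The stage therefore uses $o(\beta)$ colors.

*Components with $n/2<m<n$ nodes.* A graph has at most one such component. Reserve $\lceil0.9\beta\rceil$ further colors, shared by all these sizes. The number of histograms of size $m$ on them is at least
$$(0.9\beta)^m/m!\ \ge\ C(\beta/\sqrt2)^m/m!\ \ge\ g_m .$$
So these components can receive distinct histograms. The first two stages use at most $s$ colors. They give distinct histograms to all graphs in $\mathbb G^n$ other than the connected ones with $n$ nodes.

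*Connected graphs with $n$ nodes.* By (2), and since $n^22^{-n}=o(1/\beta)$,
$$\binom{n+s-1}{n}\ge\Big(1+\frac1\beta\Big)\frac{\beta^n}{n!}\ge g_n .$$
So enough histograms of size $n$ remain unused to give each of these graphs its own.

For the lower bound, fewer than $\lfloor n/2\rfloor$ qubits give a node dimension $s'\le\beta/\sqrt2$. For large $n$, the number of histograms of size $n$ is then at most $(s'+n)^n/n!<\beta^n/n!\le g_n$. An injective function therefore has a value that is never output on an $n$-node graph, although it is the correct value for one of them. ∎

### C.2 Proof of Theorem 5: Disconnected Graphs

We use the theorem of Forster (2002) that a real matrix with the sign pattern of an $M\times M$ Hadamard matrix has rank at least $\sqrt M$.

Let $m=\lfloor n/2\rfloor$. Every graph or its complement is connected, so there are at least $g_m/2$ connected $m$-node graphs. Choose distinct ones $G_1,\dots,G_M,H_1,\dots,H_M$, where $M$ is a power of two with $\log_2M=m^2/2-O(m\log m)$. Fix an $M\times M$ Hadamard matrix. Let $f$ be $1$ on those disjoint unions $G_i\sqcup H_j$ for which its $(i,j)$ entry is positive, and $0$ on all other graphs.

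Suppose that an EDU-QGC with $q$ qubits per node represents $f$ with error below $1/2$. Let $p_i$ and $p'_j$ be its histogram distributions on $G_i$ and $H_j$. Let $\gamma(h)$ be $1$ if the aggregator outputs $1$ on $h$, and $0$ otherwise. The two components are independent, so the matrix with entries
$$\sum_{h,h'}p_i(h)\,\big(\gamma(h+h')-\tfrac12\big)\,p'_j(h')$$
has the Hadamard sign pattern. Its rank is at most the number of histograms of size $m$, which is at most $2^{qm}$. Hence $2^{qm}\ge\sqrt M$, and $q\ge n/8-O(\log n)$. ∎

### C.3 Proof of Theorem 6: Anchored Graphs

Let $s=2$, let $G$ be anchored, and suppose that $H$ is not $2$-separated from $G$. We show that $H\cong G$. The theorem then follows from Theorem 1, with the all-zero and all-one histograms as targets.

With $P_v$ and $R_v$ as in Lemma A.1, put $L(X)=\sum_{v\in X}R_v$. For $X\subseteq V(G)$ and $Y\subseteq V(H)$, call $(X,Y)$ *addressable* if one polynomial equals $L(X)$ on $G$ and $L(Y)$ on $H$. We note four properties.

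- **Sizes agree.** The operator $Z(X)=[E_{01},L(X)]$ has expectation $|X|$ in $e_0$. So $|X|=|Y|$ for every addressable pair.
- **Complements and intersections are addressable.** This follows from $E_{10}-L(X)=L(V\setminus X)$ and $[L(X'),Z(X)]=2L(X\cap X')$.
- **The nodes of any given degree are addressable.** We have $K_{01}+2K_{11}=\sum_v\deg(v)P_v$. Its repeated commutators with $E_{10}$ give $\sum_v\deg(v)^jR_v$ for all $j\ge0$, and we interpolate.
- **Neighborhoods of addressable singletons are addressable.** The anticommutator of $R_v^\dagger$ with $[K_{11},R_v]$ is $\sum_{u\in\mathcal N(v)}P_u$. Its commutator with $E_{10}$ is $L(\mathcal N(v))$.

Since $G$ is anchored, these operations isolate every node $v$, giving an addressable pair $(\{v\},\{\phi(v)\})$. Comparing the sizes of $\{u\}\cap\{v\}$ and $\{u\}\cap\mathcal N(v)$ with their counterparts in $H$ shows that $\phi$ is injective and preserves adjacency and non-adjacency. The graphs have equally many nodes, so $\phi$ is an isomorphism. ∎

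### C.4 Proof of Remark 1: Node Features

Store the feature of each node in an extra register that is used only as a control and is ignored by the aggregator. For each feature $x$ and color $a\ne0$, add a generator that counts the nodes with feature $x$ and color $a$. It generates node layers and annihilates $e_0$.

Programs can now read the feature of a pebbled node. Let each Push test that the new node has the same feature as in the run on $G$. Then the isomorphism in Lemma B.4 preserves features, so Theorem 2 still holds.

Appendix A uses the absence of features only to get $m\ge2$ in case (ii) of Lemma A.2. For $m=1$ and $s\ge16$, that case is also impossible, because the spectrum $(1,0,\dots,0)$ of $E_{00}$ is not a shift of its negative. So Theorem 1 holds for $s\ge16$. Corollary 3.1 and the first statement of Theorem 4 follow as before. ∎
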